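# Minimax Spectral Embedding from Raw Subspace Knowledge under Arbitrary Spectra and Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the left singular subspace of a rank-$r$ matrix of size $p\times n$, $r<n\le p$, observed in sub-Gaussian noise of unknown covariance. A $d$-dimensional knowledge subspace is available and may overlap the target in any way. Huang, Xia, Ma and Cai (2026) bounded the error of a transfer estimator that is given the transferable part of the knowledge, under eigengap, signal-strength and weak-mixing conditions. We construct a spectral estimator that uses the raw knowledge and needs none of these conditions. Its error is governed by the parallel sum of a misalignment matrix and the inverse signal matrix. For $d\ge3r$ we prove a matching lower bound for every spectrum and every alignment, with no logarithmic or condition-number factor. In the setting of Huang et al. we also sharpen the guarantee for their own estimator and improve the rate for patient embeddings.

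## 1 Introduction

A rare-disease cohort may record thousands of clinical concepts for only a few hundred patients. Concept embeddings trained on a general population can supply some of the missing information. However, some of their directions are accurate for the cohort, some are slightly wrong, and most are irrelevant. We ask how much can be gained from such knowledge when the analyst does not know which directions are which.

We observe $Y=X+Z\in\mathbb R^{p\times n}$, where $X=U\Lambda^{1/2}V^\top$ has rank $r$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. We are also given an orthonormal basis $W\in\mathbb R^{p\times d}$ for the column space of a knowledge matrix. The targets are the concept embeddings $U$ and the patient embeddings $F=V\Lambda^{1/2}$.

Huang et al. (2026) proposed SENT, which prunes the knowledge to a transferable subspace and completes it by principal component analysis (PCA) in the orthogonal complement. Their main statistical result, Theorem 4.2, bounds the squared Frobenius error by a constant times
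$$
\min\Big\{\gamma_{\mathrm F}^2+\sum_j\frac{p\mu_{\max}+np}{\mu_j^2},\ \varepsilon_0^2\Big\}.\tag{1.1}
$$
Here $\gamma_{\mathrm F}$ is the distance from the transferable subspace to $\mathrm{span}(U)$, the $\mu_j$ are the signal eigenvalues of the unshared component, and $\varepsilon_0$ is the error of PCA.

This result has three limitations. First, the transferable subspace is defined through the unknown $U$. Its sample version is shown to be within order $\varepsilon_0$ of the target, which does not by itself give the full procedure a rate better than PCA. Second, the theorem assumes gaps between all the $\mu_j$, a lower bound on them, and weak mixing between shared and unshared signal. Third, SENT never corrects a transferred direction, so it pays $\gamma_{\mathrm F}^2$ even where the data are more accurate than the knowledge. Our contributions are as follows.

- **The minimax rate for every spectrum and alignment.** Put $\Gamma=U^\top(I-WW^\top)U$. For $d\ge3r$ and unit noise level, the minimax risk is of order
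$$
\mathrm{tr}\big(\Gamma:p\Lambda^{-1}\big)+\sum_{j=1}^r\min\Big\{1,\ \frac d{\lambda_j}+\frac{n^2}{\lambda_j^2}\Big\},\tag{1.2}
$$
where $A:B=A(A+B)^{-1}B$ is the parallel sum (Theorem 4.3). The matrices $\Gamma$ and $\Lambda$ need not commute.

- **One adaptive estimator for raw knowledge.** A two-step spectral method attains (1.2) knowing only $r$ and a bound on the noise level (Theorem 4.2). It can be consistent when PCA is not. When also $n\le d$, it is simultaneously rate-optimal for every quadratic weighting of the latent directions.

- **Sharper guarantees in the setting of (1.1).** We replace the sum in (1.1) by $\sum_jp/\mu_j$ under fewer conditions, and give an estimator that attains the better of this bound and ours (Theorem 4.4). The gain over (1.1) can be a factor of $p$. The patient embedding bound improves as well (Theorem 4.5).

The proofs control the whole error matrix in the Loewner order, which keeps track of the relative position of $\Gamma$ and $\Lambda$ without any eigengap. Section 2 gives the model, Section 3 the estimator, and Section 4 the theory. Section 5 discusses what remains open. All proofs are in the Supplementary Material.

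### 1.1 Related work

Besides Huang et al. (2026), the closest work on transfer is the following. Li et al. (2024) combine shared and private subspaces across PCA studies and obtain rates in terms of eigengaps. Ma et al. (2026) prove minimax optimality of principal-angle penalization under suitable conditions. They allow a noisy source, but take subspaces of equal dimension, singular values of one common order, i.i.d. noise and a scalar discrepancy. Their basic risk bounds assume $n\gtrsim pr$ in our notation, a regime complementary to ours. Yang and Ma (2026) study inexact side information in matrix completion. Without side information, Cai and Zhang (2018) give the minimax rate in terms of $\lambda_r$.

Our estimator is closest to James–Stein estimators of eigenvectors (Goldberg et al., 2022; Shkolnik, 2022; Yoon and Jung, 2024; Seong et al., 2026). We take two ideas from that literature: searching within the span of reference directions and sample principal components, and correcting bias with the mean of the trailing eigenvalues. Those papers establish asymptotic improvements over PCA. The thresholded construction below and its finite-sample minimax theory are, to our knowledge, new.

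The parallel sum is due to Anderson and Duffin (1969). We split the noise along $V$ and its complement as in Cai and Zhang (2018). Our lower bounds use group invariance, as does Wahl (2022), and confounding of signal with noise covariance, as in Zhang et al. (2022).

**Notation.** We write $s_j(A)$ for the $j$th singular value, and $\|A\|$, $\|A\|_{\mathrm F}$, $\|A\|_4$ for the operator, Frobenius and Schatten-4 norms. The Loewner order is $\preceq$. The set of $p\times r$ matrices with orthonormal columns is $\mathcal O_{p,r}$, and $\mathcal O_r=\mathcal O_{r,r}$. Constants $C,c$, including those in $\lesssim$ and $\asymp$, depend only on the constants $K,\phi,c_0$ in the hypotheses at hand.

## 2 Matrix Denoising Model with Raw Knowledge

### 2.1 Model setup

Throughout, $1\le r<n\le p$, $1\le d\le p$, and
$$
Y=X+Z,\qquad X=U\Lambda^{1/2}V^\top=UF^\top,
$$
with $U\in\mathcal O_{p,r}$, $V\in\mathcal O_{n,r}$ and $\lambda_1\ge\dots\ge\lambda_r>0$. The rank $r$ and a bound $\sigma^2$ on the operator norm of the noise covariance are known. We rescale so that $\sigma=1$. For general $\sigma$, replace $\Lambda$ by $\Lambda/\sigma^2$.

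The knowledge basis $W\in\mathcal O_{p,d}$ is deterministic and otherwise arbitrary. Knowledge that is random but independent of $Z$ is covered by conditioning. Let $P=WW^\top$ and $P_\perp=I-P$. Define the *misalignment matrix*, and the *error matrix* of an estimator $\tilde U\in\mathcal O_{p,r}$, by
$$
\Gamma=U^\top P_\perp U,\qquad \mathcal E(\tilde U)=U^\top(I-\tilde U\tilde U^\top)U .
$$
The eigenvalues of $\Gamma$ are the squared sines of the principal angles between $U$ and $W$, together with $r-d$ ones if $d<r$. Its eigenvectors record how these angles are placed relative to the principal components.

Our main loss is $\ell(\tilde U,U)=\mathrm{tr}\,\mathcal E(\tilde U)=\|\sin\Theta(\tilde U,U)\|_{\mathrm F}^2$. Its square root is a metric on subspaces, and $\ell\le\min_{O\in\mathcal O_r}\|\tilde U-UO\|_{\mathrm F}^2\le2\ell$.

### 2.2 Parallel sums and the two sources of error

For $A,B\succeq0$, the parallel sum is the positive semidefinite matrix defined by
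$$
x^\top(A:B)x=\min_z\big\{(x-z)^\top A(x-z)+z^\top Bz\big\}.\tag{2.1}
$$
It equals $A(A+B)^{-1}B$ when $A+B$ is invertible. By (2.1), it is monotone in both arguments, satisfies $(cA):(cB)=c(A:B)$, and lies below both $A$ and $B$. For $H\succeq0$ we have $x^\top Hx\le2(x-z)^\top H(x-z)+2z^\top Hz$, so
$$
0\preceq H\preceq A\ \text{ and }\ H\preceq B\quad\Longrightarrow\quad H\preceq2(A:B).\tag{2.2}
$$

Define
$$
\varepsilon_{\rm out}^2=\mathrm{tr}(\Gamma:p\Lambda^{-1}),\qquad
\varepsilon_{\rm in}^2(m)=\sum_{j=1}^r\min\Big\{1,\frac m{\lambda_j}+\frac{n^2}{\lambda_j^2}\Big\}.
$$
The first is the cost of learning the part of $U$ outside the knowledge subspace. The second, with $m\asymp d$, is the cost of locating the relevant directions inside it.

**Example 1 (One-to-one alignment).** If $\Gamma=\mathrm{diag}(\sin^2\theta_j)$, then $\varepsilon_{\rm out}^2\asymp\sum_j\min\{\sin^2\theta_j,\,p/\lambda_j\}$. The choice between knowledge and data is made separately in each direction.

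**Example 2 (Mixed alignment).** Let $r=2$ and $\Gamma=gg^\top$ with $g=(1,1)^\top/\sqrt2$. One direction of the target lies in the knowledge subspace, but it is not a principal component. Then
$$
\varepsilon_{\rm out}^2=\frac p{p+g^\top\Lambda g}\le\frac{2p}{\lambda_1},
$$
however small $\lambda_2$ is. Mixing helps here, because the strong component reveals the part of the weak component that the knowledge misses. The weak-mixing condition of Huang et al. excludes this case when $\lambda_2\ll\lambda_1$.

## 3 Spectral Embedding with Knowledge Augmentation

We first enlarge the knowledge subspace until it nearly contains the target, and then reduce the dimension to $r$. No transferable rank has to be estimated. Products involving an empty set of singular vectors are zero.

### 3.1 Step I: Knowledge augmentation

**Algorithm 1.** Input: $Y$, $W$, $r$.

1. Among the $r$ leading singular triples of $Y$, keep those with singular value above $\sqrt{2p}$. Write their sum as $Y_0=\hat U_0D_0\hat V_0^\top$.
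2. Keep the singular triples of $P_\perp Y_0$ with singular value above $\sqrt{2p}$. Write their sum as $TD_1\Phi^\top$, and set $J=\Phi D_1^{-1}$.
3. Return $T$, $J$ and $S=\mathrm{span}(W,T)$, whose projection is $P_S=P+TT^\top$.

Since $Y_0=Y\hat V_0\hat V_0^\top$, the output satisfies
$$
J=\hat V_0\hat V_0^\top J,\qquad T=P_\perp YJ,\qquad\|J\|\le(2p)^{-1/2}.\tag{3.1}
$$

**Proposition 3.1 (Accuracy of augmentation).** If $\|Z\|\le K\sqrt p$, then $H:=U^\top(I-P_S)U\preceq C(\Gamma:p\Lambda^{-1})$.

### 3.2 Step II: Bias-corrected embedding estimation

Because $T$ is fitted to the data, $T^\top Z$ can have norm of order $\sqrt p$. For a fixed subspace of the same dimension the order would be $\sqrt n$. Step II removes the excess.

**Algorithm 2.** Input: $Y$, $W$, $r$ and the output of Algorithm 1.

1. Compute $\hat\tau=(n-r)^{-1}\sum_{j>r}s_j^2(P_\perp Y)$ and $\tilde Y=P_SY-\hat\tau\,TJ^\top$.
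2. If $\dim S>r$, let $\hat U$ hold the $r$ leading left singular vectors of $\tilde Y$, viewed as a map into $S$. Otherwise take any $\hat U\in\mathcal O_{p,r}$ whose span contains $S$.
3. Return $\hat U$ and $\hat F=\tilde Y^\top\hat U$.

## 4 Theoretical Results

### 4.1 Deterministic bounds for the error matrix

Let $P_*$ be the projection onto $\mathrm{span}(W,U)$. Fix $m\in[r,3p]$ and $\tau\in[0,p]$, and put $\nu^2=n+m$ and $\Delta=Z^\top P_\perp Z-\tau I$. We use only the following properties of the noise:
$$
\begin{aligned}
\|Z\|&\le K\sqrt p,&\|P_*Z\|&\le K\nu,&\|P_*ZV\|&\le K\sqrt m,\\
\|\Delta\|&\le K\nu\sqrt p,\quad&\|V^\top\Delta V\|&\le K\sqrt{mp},\quad&|\mathrm{tr}\,\Delta|&\le K\sqrt{nmp}.
\end{aligned}\tag{4.1}
$$

**Theorem 4.1 (Deterministic bounds).** If (4.1) holds, then
$$
\mathcal E(\hat U)\preceq C\big\{(\Gamma:p\Lambda^{-1})+(I:\nu^2\Lambda^{-1})\big\},\tag{4.2}
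$$
$$
\ell(\hat U,U)\lesssim\varepsilon_{\rm out}^2+\varepsilon_{\rm in}^2(m).\tag{4.3}
$$

The first bound controls every latent direction. The second improves on the trace of the first when $m\ll n$, since it replaces $n/\lambda_j$ by its square.

### 4.2 Statistical convergence and minimax optimality

We use the noise model of Huang et al. (2026).

**Assumption 1.** $Z=\Sigma^{1/2}\Xi$, where $0\prec\Sigma\preceq I_p$ is unknown. The entries of $\Xi$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\phi$. The constant $\phi$ is large enough to admit $N(0,1)$.

**Theorem 4.2 (Subspace estimation error).** Under Assumption 1, for every $X$, every $W$ and $1\le t\le p$, the bounds (4.2) and (4.3) hold with $m=d+r+t$ with probability at least $1-Ce^{-t}$. Moreover,
$$
\mathbb E\,\ell(\hat U,U)\lesssim\varepsilon_{\rm out}^2+\varepsilon_{\rm in}^2(d+r),\qquad
\mathbb E\,\mathcal E(\hat U)\preceq C\big\{(\Gamma:p\Lambda^{-1})+(I:(n+d)\Lambda^{-1})\big\}.
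$$

For any $0\preceq\Gamma\preceq I_r$ and diagonal $\Lambda\succ0$, let $\mathcal G(\Gamma,\Lambda)$ be the class of models $Y=U'F'^\top+Z$ in which $Z$ satisfies Assumption 1 and
$$
U'\in\mathcal O_{p,r},\qquad U'^\top P_\perp U'\preceq\Gamma,\qquad F'^\top F'\succeq\Lambda .
$$
In each model the loss and the error matrix are computed with respect to $U'$. The following is our main result.

**Theorem 4.3 (Minimax rates).**

(a) If $d\ge3r$, then for every $\Gamma$ and $\Lambda$,
$$
\inf_{\tilde U}\sup_{\mathcal G(\Gamma,\Lambda)}\mathbb E\,\ell(\tilde U,U')\asymp\varepsilon_{\rm out}^2+\varepsilon_{\rm in}^2(d).
$$

(b) If $d\ge\max(3r,n)$, then for every $\Gamma$, $\Lambda$ and weight matrix $\Omega\succeq0$,
$$
\inf_{\tilde U}\sup_{\mathcal G(\Gamma,\Lambda)}\mathbb E\,\mathrm{tr}\{\Omega\,\mathcal E(\tilde U)\}\asymp\mathrm{tr}\big[\Omega\{(\Gamma:p\Lambda^{-1})+(I:d\Lambda^{-1})\}\big].
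$$

(c) If $d\le p/2$ and $p\ge6r$, then for every $X$ the minimax risk under $\ell$ over $\{RX:R\in\mathcal O_p,\ RW=W\}$, with standard Gaussian noise, is at least $c\,\varepsilon_{\rm out}^2$.

The single estimator $\hat U$ attains the rates in (a) and (b).

Part (c) allows $d<r$. It shows that $\varepsilon_{\rm out}^2$ is unavoidable even when $\Gamma$, $F$ and $PX$ are known exactly.

**Remark 1 (Comparison with PCA).** The risk bound in Theorem 4.2 never exceeds $C\sum_j\min(1,p/\lambda_j)$. For $p\ge3r$ and standard Gaussian noise, PCA has risk at least a constant times this sum at the same $X$. This follows from its rotation equivariance and Lemma S.3 with $\mathcal H=\mathbb R^p$. Thus there is no negative transfer beyond a constant factor, and PCA needs $\lambda_r\gg p$ for consistency. In contrast, for fixed $r$, our estimator is consistent once $\varepsilon_{\rm out}\to0$ and $\lambda_r\gg n+d$.

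### 4.3 Transferable knowledge and patient embeddings

We now specialize to the setting of (1.1), where $W$ is itself the transferable matrix, $d<r$, and $U^\top W$ has rank $d$. Choose $[Q_1\ Q_2]\in\mathcal O_r$ with $\mathrm{span}(Q_1)=\mathrm{span}(U^\top W)$, and put $\Lambda_{ab}=Q_a^\top\Lambda Q_b$. We may take $\Lambda_{22}=\mathrm{diag}(\mu_1,\dots,\mu_{r-d})$. With $A=P_\perp UQ_1$, define
$$
\gamma=\|A\|,\qquad\gamma_{\mathrm F}=\|A\|_{\mathrm F},\qquad\eta=\|A\Lambda_{12}\Lambda_{22}^{-1}\|_{\mathrm F},\qquad
\varepsilon_\flat^2=\gamma_{\mathrm F}^2+\eta^2+\sum_{j=1}^{r-d}\frac p{\mu_j}.
$$

The SENT estimate $\hat U_{\rm S}$ spans $W$ and the $r-d$ leading left singular vectors of $P_\perp Y$. We combine it with $\hat U$ by a comparison in the style of Lepski (1991). Fix $1\le t\le p$, take $m=d+r+t$, and let
$$
f(x)=\frac m{x+\nu^2}+\frac{\nu^4}{(x+\nu^2)^2},\qquad\hat\varepsilon^2=\sum_{j=1}^rf\big(s_j^2(\tilde Y)\big).\tag{4.4}
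$$
Set $\hat U^+=\hat U_{\rm S}$ if $\ell(\hat U_{\rm S},\hat U)\le C_1\hat\varepsilon^2$, and $\hat U^+=\hat U$ otherwise. Here $C_1=C_1(\phi)$ is a sufficiently large constant.

**Theorem 4.4 (Transferable knowledge).** In this setting $\varepsilon_{\rm out}^2\le\varepsilon_\flat^2$. Suppose further that Assumption 1 holds and $\gamma^2\|\Lambda_{11}\|\le(1-c_0)\mu_{\min}$ for some $c_0\in(0,1)$. Then:

(a) $\ell(\hat U_{\rm S},U)\lesssim\varepsilon_\flat^2$ with probability at least $1-Ce^{-p}$.

(b) $\ell(\hat U^+,U)\lesssim\min\{\varepsilon_\flat^2,\ \varepsilon_{\rm out}^2+\varepsilon_{\rm in}^2(d+r+t)\}$ with probability at least $1-Ce^{-t}$.

**Remark 2 (Comparison with (1.1)).** Part (a) implies Theorem 4.2 of Huang et al. Our gap condition is one part of their Assumption 2. Their mixing condition gives $\|\Lambda_{12}\|\lesssim\mu_{\min}$, hence $\eta\lesssim\gamma_{\mathrm F}$. Their hypotheses, together with the definition of transferability, make the first entry of the minimum in (1.1) at most of order $\varepsilon_0^2$. Finally, $p/\mu_j$ is smaller than their $j$th term by a factor of at least $\mu_{\max}/\mu_j$. We need neither gaps between the $\mu_j$ nor a lower bound on them in terms of $n$ and $p$.

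**Example 3 (A polynomial gain).** Let $r=3$, $d=2$, $\Lambda=\mathrm{diag}(p^3,p^3,p^2)$ and $\Gamma=\mathrm{diag}(1,p^{-1},0)$, with standard Gaussian noise. For large $p$ the hypotheses behind (1.1) hold, and (1.1) has order $p^{-1}$. The loss of SENT is at least $\gamma_{\mathrm F}^2=p^{-1}$ because its output contains $W$. PCA has risk at least $c/p$ by Remark 1. Theorem 4.2 gives $\mathbb E\,\ell(\hat U,U)\lesssim p^{-2}$ for all $4\le n\le p$, which is optimal by Theorem 4.3(c).

Our last result again allows arbitrary $W$.

**Theorem 4.5 (Patient embedding error).** Under Assumption 1, for $1\le t\le p$, with probability at least $1-Ce^{-t}$,
$$
\min_{O\in\mathcal O_r}\frac{\|\hat F-FO\|_{\mathrm F}^2}{\|F\|_{\mathrm F}^2}\lesssim\frac{r(n+d+t)+p\,\varepsilon_{\rm out}^2}{\lambda_1+\dots+\lambda_r}.
$$

Since $\varepsilon_{\rm out}^2\le r$, the right side is always $O(rp/\sum_j\lambda_j)$. It is of smaller order when $n+d+t\ll p$ and $\varepsilon_{\rm out}^2\ll r$. The bound in Theorem 4.4 of Huang et al. is never of smaller order than $rp/\lambda_1$.

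## 5 Conclusion and Discussion

When $d\ge3r$, formula (1.2) determines the value of a knowledge subspace up to constants, and the rate is attainable without identifying the transferable directions. Misalignment, signal strength and mixing enter through the one matrix $\Gamma:p\Lambda^{-1}$.

For $d<3r$ our upper bounds remain valid, but we have shown only the term $\varepsilon_{\rm out}^2$ to be necessary, under the conditions of Theorem 4.3(c). Some restriction on $d$ is needed in Theorem 4.3(a), since the minimax risk is zero when $d=r$ and $\Gamma=0$. The lower bound $n^2/\lambda_j^2$ uses the unknown noise covariance, and we do not claim that it is optimal for white noise. We have not treated $n>p$ or adaptation to $r$ and $\sigma$.

## Supplementary Material

### S1 Proof of Proposition 3.1

Weyl's inequality gives $s_{r+1}(Y)\le\|Z\|$, so $\|Y-Y_0\|\le\sqrt{2p}+\|Z\|$. Also $(I-P_S)Y_0=(I-TT^\top)P_\perp Y_0$ has norm at most $\sqrt{2p}$. Hence, for every $Z$,
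$$
\|\Lambda^{1/2}H\Lambda^{1/2}\|^{1/2}=\|(I-P_S)X\|\le2\sqrt{2p}+2\|Z\|.\tag{S.1}
$$
Thus $H\preceq Cp\Lambda^{-1}$. Since $S\supseteq\mathrm{span}(W)$, also $H\preceq\Gamma$. Apply (2.2). ∎

### S2 The corrected noise

Assume (4.1) in this section and the next, and note that $\nu^2\le4p$. Let $V_\perp$ be an orthonormal complement of $V$. With $f$ as in (4.4), put
$$
L=(\Lambda+\nu^2I)^{-1/2},\qquad\rho^2=\sum_jf(\lambda_j)=m\|L\|_{\mathrm F}^2+\nu^4\|L\|_4^4 .
$$
We have $f(x)\le\min\{2,\ 3m/x+2n^2/x^2\}$. Conversely, $f(x)\ge1/4$ for $x\le\nu^2$, and $f(x)\ge(m/x+n^2/x^2)/4$ otherwise. Therefore $\rho^2\asymp\varepsilon_{\rm in}^2(m)$.

**Lemma S.1.** $|\hat\tau-\tau|\lesssim\sqrt{mp}$.

*Proof.* By Ky Fan's principle, $(n-r)\hat\tau$ is the minimum of $\mathrm{tr}(\Pi Y^\top P_\perp Y)$ over projections $\Pi$ of rank $n-r$. The choice $\Pi=V_\perp V_\perp^\top$ gives the value $(n-r)\tau+\mathrm{tr}(\Pi\Delta)$. In the other direction,
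$$
Y^\top P_\perp Y\succeq Y^\top(I-P_*)Y=\tau I+\Delta-Z^\top(P_*-P)Z,
$$
and the last matrix has rank at most $r$ and norm at most $K^2\nu^2$. Every such $\Pi$ satisfies $|\mathrm{tr}(\Pi\Delta)|\le\min\{(n-r)\|\Delta\|,\ |\mathrm{tr}\,\Delta|+r\|\Delta\|\}$. Hence
$$
|\hat\tau-\tau|\le\min\Big\{\|\Delta\|+K^2\nu^2,\ \frac{|\mathrm{tr}\,\Delta|+r\|\Delta\|+rK^2\nu^2}{n-r}\Big\}.
$$
If $n\le2m$, then $\nu^2\le3m$ and the first entry is $O(\sqrt{mp})$. If $n>2m$, then $n-r\ge n/2$ and $\nu^2\le2n$. The second entry is then at most a constant times $\sqrt{mp/n}+r\sqrt{p/n}+r\lesssim\sqrt{mp}$. ∎

**Lemma S.2.** The matrix $N=\tilde Y-P_SX$ satisfies $\|N\|\lesssim\nu$ and $\|NVL\|_{\mathrm F}\lesssim\rho$.

*Proof.* The columns of $P_\perp X$ lie in the range of $P_*$. So (3.1) gives $T^\top Z=(P_\perp XJ)^\top P_*Z+J^\top(\tau I+\Delta)$, and
$$
N=N_0+TJ^\top\Delta,\qquad N_0=PZ+T(P_\perp XJ)^\top P_*Z+(\tau-\hat\tau)TJ^\top .
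$$
The matrix $P_\perp XJ=T-P_\perp ZJ$ has bounded norm. By (4.1) and Lemma S.1,
$$
\|N_0\|\lesssim\nu,\qquad\|N_0V\|\lesssim\sqrt m,\qquad\|J^\top\Delta\|\lesssim\nu,\qquad\|J^\top VV^\top\Delta V\|\lesssim\sqrt m .
$$
This proves the first claim. For the second, it remains to bound $\|J^\top V_\perp V_\perp^\top\Delta VL\|_{\mathrm F}$.

Since $XV_\perp=0$, we have $Y^\top YV_\perp=(X^\top P_*Z+Z^\top PZ+\Delta+\tau I)V_\perp$. Multiplying on the left by $D_0^{-1}\hat V_0^\top$ gives
$$
(I-\tau D_0^{-2})D_0\hat V_0^\top V_\perp=(X\hat V_0D_0^{-1})^\top P_*ZV_\perp+D_0^{-1}\hat V_0^\top(Z^\top PZ+\Delta)V_\perp .
$$
Here $\tau D_0^{-2}\preceq I/2$, the matrix $X\hat V_0D_0^{-1}=\hat U_0-Z\hat V_0D_0^{-1}$ has bounded norm, and $\|Z^\top PZ+\Delta\|\lesssim\nu\sqrt p$. It follows that $\|D_0\hat V_0^\top V_\perp\|\lesssim\nu$.

Each retained singular value obeys $s_j(Y)\ge\max\{\sqrt{2p},\sqrt{\lambda_j}-K\sqrt p\}$. So $s_j^2(Y)\gtrsim\lambda_j+\nu^2$, and $\|D_0^{-1}\|_4\lesssim\|L\|_4$. By (3.1),
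$$
J^\top V_\perp V_\perp^\top\Delta VL=(J^\top\hat V_0)\,D_0^{-1}\,(D_0\hat V_0^\top V_\perp)(V_\perp^\top\Delta V)\,L .
$$
Hölder's inequality for Schatten norms bounds its Frobenius norm by a constant times
$$
p^{-1/2}\cdot\|L\|_4\cdot\nu\cdot\nu\sqrt p\cdot\|L\|_4=\nu^2\|L\|_4^2\le\rho.\qquad∎
$$

### S3 Proof of Theorem 4.1

Put $\Pi_L=P_S-\hat U\hat U^\top$ if $\dim S>r$, and $\Pi_L=0$ otherwise. In both cases
$$
\mathcal E(\hat U)\preceq M:=H+U^\top\Pi_LU.\tag{S.2}
$$
Proposition 3.1 bounds $H$, so we may assume $\dim S>r$. Let $\Pi_R$ project onto the orthogonal complement of the $r$ leading right singular vectors of $\tilde Y$. Then $\Pi_L\tilde Y=\tilde Y\Pi_R$, and this matrix has norm $s_{r+1}(\tilde Y)\le\|N\|$. Hence
$$
\|\Pi_LX\|\le2\|N\|,\qquad\|P_SX\Pi_R\|\le2\|N\|.\tag{S.3}
$$
By Lemma S.2, $U^\top\Pi_LU\preceq C\nu^2\Lambda^{-1}$. Also $U^\top\Pi_LU\preceq I$, so (2.2) proves (4.2).

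For (4.3), put $a_j=\|\Pi_Lu_j\|^2\le1$, where $u_j$ is the $j$th column of $U$. Since $I=\Lambda L^2+\nu^2L^2$,
$$
\sum_ja_j=\|\Pi_LXVL\|_{\mathrm F}^2+\sum_ja_j\nu^2L_{jj}^2\le\|\Pi_LXVL\|_{\mathrm F}^2+\tfrac12\sum_ja_j+\tfrac12\nu^4\|L\|_4^4 .
$$
Moreover, $\Pi_LXVL=(\tilde Y\Pi_R)(\Pi_RV)L-\Pi_LNVL$. Lemma S.2 and Hölder's inequality give
$$
\|\Pi_LU\|_{\mathrm F}^2\lesssim\nu^2\|\Pi_RV\|_4^2\|L\|_4^2+\rho^2\lesssim\|\Pi_RV\|_4^4+\rho^2.\tag{S.4}
$$

Let $\Pi_H$ be the spectral projection of $H$ for eigenvalues above $1/2$, and let $k$ be its rank. Then
$$
k\le2\,\mathrm{tr}\,H\lesssim\varepsilon_{\rm out}^2,\qquad U^\top P_SU=I-H\succeq\tfrac12(I-\Pi_H).\tag{S.5}
$$
With (S.3), this yields $\|(I-\Pi_H)\Lambda^{1/2}V^\top\Pi_R\|\lesssim\nu$.

Let $\Pi_0$ project onto the kernel of $\Pi_H\Lambda^{1/2}V^\top\Pi_R$, which has codimension at most $k$. Then $\|\Lambda^{1/2}V^\top\Pi_R\Pi_0\|\lesssim\nu$. As $L^{-2}=\Lambda+\nu^2I$, also $\|L^{-1}V^\top\Pi_R\Pi_0\|\lesssim\nu$, and so $\|V^\top\Pi_R\Pi_0\|_4\lesssim\nu\|L\|_4$. The remainder $V^\top\Pi_R(I-\Pi_0)$ is a contraction of rank at most $k$. Therefore
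$$
\|\Pi_RV\|_4^4\lesssim k+\nu^4\|L\|_4^4\lesssim\varepsilon_{\rm out}^2+\rho^2 .
$$
Substituting into (S.4) and taking the trace in (S.2) proves (4.3). ∎

### S4 Proofs of Theorems 4.2 and 4.5

*Verification of (4.1).* Take $\tau=\mathrm{tr}(P_\perp\Sigma)\le p$. For fixed unit vectors $a,b$, the variable $a^\top Zb$ is centered with sub-Gaussian norm $O(1)$. The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. A union bound shows that for fixed $B_1\in\mathcal O_{p,k_1}$, $B_2\in\mathcal O_{n,k_2}$ and any $t\ge1$,
$$
\|B_1^\top ZB_2\|\lesssim\sqrt{k_1+k_2+t}\tag{S.6}
$$
with probability at least $1-2e^{-t}$. Since $\mathrm{rank}\,P_*\le d+r$, this gives the first row of (4.1) with $m=d+r+t$ and $t\le p$.

For the second row we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\xi$ has independent, centered, unit-variance coordinates of bounded sub-Gaussian norm and $B$ is fixed, then
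$$
|\xi^\top B\xi-\mathrm{tr}\,B|\lesssim\|B\|_{\mathrm F}\sqrt u+\|B\|u
$$
with probability at least $1-2e^{-u}$.

Apply it to $\xi=\Xi b$ and $B=\Sigma^{1/2}P_\perp\Sigma^{1/2}$, for which $\|B\|\le1$ and $\|B\|_{\mathrm F}^2\le p$. A net argument gives $\|B_2^\top\Delta B_2\|\lesssim\sqrt{p(k_2+t)}+k_2+t$ with probability at least $1-2e^{-t}$. Take $B_2=I_n$ and $B_2=V$. Applying the inequality to $\mathrm{vec}(\Xi)$ and $I_n\otimes B$ gives $|\mathrm{tr}\,\Delta|\lesssim\sqrt{npt}+t$. Thus (4.1) holds with $K=K(\phi)$ and probability at least $1-Ce^{-t}$. Theorem 4.1 now proves the first assertion of Theorem 4.2.

*Expectations.* Let $t_*$ be the least integer $t\in[1,p]$ for which (4.1) holds, with $t_*=\infty$ if there is none. The bounds at level $t$ are at most $Ct$ times the asserted expectation bounds, and $\mathbb P(t_*>t)\le Ce^{-t}$ for integers $t\le p$. This handles the event $t_*<\infty$.

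For every $Z$ we have $\hat\tau\le\|Z\|^2$, so $\|N\|\le\|Z\|+\|Z\|^2/\sqrt p$. The inequalities (S.1)–(S.3) hold for every $Z$. They give $\mathcal E(\hat U)\preceq\zeta\Lambda^{-1}$ with $\zeta=C(p+\|Z\|^4/p)\ge1$, and hence $\mathcal E(\hat U)\preceq2\zeta(I:\Lambda^{-1})$ by (2.2). By (S.6), $\mathbb E\zeta^2\lesssim p^2$. By Cauchy–Schwarz, the event $t_*=\infty$ contributes at most $Cpe^{-p/2}(I:\Lambda^{-1})$ to $\mathbb E\,\mathcal E(\hat U)$. Both asserted bounds absorb this term. ∎

*Patient embeddings.* Work on the event (4.1). We have $\hat F=FB+N^\top\hat U$ with $B=U^\top P_S\hat U$. In both cases of Algorithm 2, $BB^\top=U^\top(P_S-\Pi_L)U=I-M$. So $B=(I-M)^{1/2}O$ for some $O\in\mathcal O_r$. Since $\{I-(I-M)^{1/2}\}^2\preceq M^2$ and $F^\top F=\Lambda$,
$$
\|\hat F-FO\|_{\mathrm F}\le\|\Lambda^{1/2}M\|_{\mathrm F}+\sqrt r\,\|N\|
\le\|\Lambda^{1/2}H^{1/2}\|\sqrt{\mathrm{tr}\,H}+\sqrt r\,(\|\Pi_LX\|+\|N\|).
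$$
By (S.1), (S.3), Proposition 3.1 and Lemma S.2, this is at most a constant times $\sqrt p\,\varepsilon_{\rm out}+\nu\sqrt r$. Finally, $\nu^2\le2(n+d+t)$. ∎

### S5 Proof of Theorem 4.3

For a model in $\mathcal G(\Gamma,\Lambda)$, apply Theorem 4.2 in an eigenbasis of $F'^\top F'$. The parallel sum is monotone and commutes with orthogonal conjugation, and the $j$th eigenvalue of $F'^\top F'$ is at least $\lambda_j$. This proves the upper bounds.

For the lower bounds, recall that for a $k\times r$ standard Gaussian matrix $G$ with $k\ge r$, each of the events $s_r(G)<\sqrt k-\sqrt r-u$ and $\|G\|>\sqrt k+\sqrt r+u$ has probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence there is a universal $c_*>0$ such that
$$
\mathbb P(G^\top G\succeq c_*kI)\ge0.9\quad\text{whenever }k\ge2r.\tag{S.7}
$$
The tail bound covers large $k$, and almost sure invertibility of $G^\top G$ covers the finitely many remaining pairs $(k,r)$.

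**Lemma S.3.** Let $\mathcal H\subseteq\mathbb R^p$ have dimension $q\ge3r$ and projection $P_{\mathcal H}$. Let $R$ be Haar distributed on the orthogonal maps that fix $\mathcal H^\perp$ pointwise. Let $Y=RU\Lambda^{1/2}V^\top+Z$, with $Z$ standard Gaussian and independent of $R$. Then every estimator $\tilde U\in\mathcal O_{p,r}$ satisfies
$$
\mathbb E\big[(RU)^\top(I-\tilde U\tilde U^\top)RU\big]\succeq c\,\big(U^\top P_{\mathcal H}U:q\Lambda^{-1}\big).
$$

*Proof.* Let $\mathcal C$ be the orthogonal complement in $\mathcal H$ of the columns of $P_{\mathcal H}YV$. Almost surely $\dim\mathcal C=q-r\ge2r$. The posterior density of $R$ with respect to Haar measure is proportional to $\exp\mathrm{tr}\{(YV)^\top RU\Lambda^{1/2}\}$. It is invariant under $R\mapsto R_1R$ for every orthogonal $R_1$ that fixes $\mathcal C^\perp$ pointwise, because such a map fixes $YV$.

Fix $x\in\mathbb R^r$ and split $RUx=a+b$ with $a\perp\mathcal C$ and $b\in\mathcal C$. Averaging over a Haar distributed $R_1$ removes the cross term, so
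$$
\mathbb E_{R_1}\|(I-\tilde U\tilde U^\top)(a+R_1b)\|^2\ge\Big(1-\frac r{q-r}\Big)\|b\|^2\ge\tfrac12\|b\|^2 .
$$
It therefore suffices to bound $\mathbb E\|b\|^2$ from below.

Put $B=P_{\mathcal H}RU$ and $G=P_{\mathcal H}ZV$, so that $P_{\mathcal H}YV=B\Lambda^{1/2}+G$. For some $y\in\mathbb R^r$,
$$
b=B(x-\Lambda^{1/2}y)-Gy .
$$
Given $R$, choose a $(q-r)$-dimensional subspace of $\mathcal H$ orthogonal to the columns of $B$, and let $G'$ be the projection of $G$ onto it. With probability at least $1/2$, both $s_r(G')\ge c\sqrt q$ and $\|G\|\le C\sqrt q$. On this event,
$$
\|b\|\ge\|G'y\|\ge c\sqrt q\,\|y\|,\qquad\|B(x-\Lambda^{1/2}y)\|\le\|b\|+C\sqrt q\,\|y\|\lesssim\|b\|.
$$
With $z=\Lambda^{1/2}y$, we obtain $\|b\|^2\gtrsim(x-z)^\top B^\top B(x-z)+qz^\top\Lambda^{-1}z$. Since $B^\top B=U^\top P_{\mathcal H}U$, formula (2.1) completes the proof. ∎

*Error outside the knowledge subspace.* Taking $\mathcal H=\mathrm{span}(W)^\perp$, of dimension $p-d\ge p/2\ge3r$, proves (c).

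Now let $d\ge3r$. If $d\le p/2$, take $U=B_1(I-\Gamma)^{1/2}+B_2\Gamma^{1/2}$, where $B_1,B_2\in\mathcal O_{p,r}$ have columns in $\mathrm{span}(W)$ and its complement, respectively. With the same $\mathcal H$, all the rotated models lie in $\mathcal G(\Gamma,\Lambda)$. The minimax $\Omega$-weighted risk is thus at least $c\,\mathrm{tr}\{\Omega(\Gamma:p\Lambda^{-1})\}$.

*Error inside the knowledge subspace.* Taking $U=B_1$ and $\mathcal H=\mathrm{span}(W)$ gives the lower bound $c\,\mathrm{tr}\{\Omega(I:d\Lambda^{-1})\}$. If $d>p/2$, this also covers the preceding term, since then $\Gamma:p\Lambda^{-1}\preceq2(I:d\Lambda^{-1})$. This proves (b). With $\Omega=I$ and any $n$, we have obtained the lower bound $c\{\varepsilon_{\rm out}^2+\sum_j\min(1,d/\lambda_j)\}$.

*Error from the unknown covariance.* It remains to obtain $\sum_j\min(1,n^2/\lambda_j^2)$. If $n\le d$, the previous bound dominates this sum. So let $n>d\ge3r$. Put $\kappa_j=\lambda_j/(c_*n)$ and $\sin\alpha_j=\min\{1,1/(4\kappa_j)\}$. With $w_j$ the columns of $W$, define $U^0$ and $U^1$ by
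$$
u_j^0=w_j,\qquad u_j^1=\cos\alpha_j\,w_j+\sin\alpha_j\,w_{r+j},
$$
and let
$$
\Sigma_0=\tfrac12I,\qquad\Sigma_1=\tfrac12I+\sum_j\kappa_j\big(u_j^0u_j^{0\top}-u_j^1u_j^{1\top}\big).
$$
The summands act on orthogonal planes and have norms $\kappa_j\sin\alpha_j\le1/4$. So both covariances satisfy Assumption 1.

Draw $F'=G\,\mathrm{diag}(\sqrt{\kappa_j})$, with $G$ an $n\times r$ standard Gaussian matrix. Under hypothesis $i\in\{0,1\}$, let $Y=U^iF'^\top+\Sigma_i^{1/2}\Xi$ with independent standard Gaussian $\Xi$. The columns of $Y$ are i.i.d. centered Gaussian vectors with the same covariance under both hypotheses.

Put $h=\ell(U^0,U^1)=\sum_j\sin^2\alpha_j$. By the triangle inequality, any estimator has $\ell(\tilde U,U^i)\ge h/4$ with probability at least $1/2$ for some $i$. By (S.7), with probability at least $0.4$ this occurs together with $F'^\top F'\succeq\Lambda$. Hence some fixed $F'$ gives a model in $\mathcal G(\Gamma,\Lambda)$ with risk at least $h/10\gtrsim\sum_j\min(1,n^2/\lambda_j^2)$. This proves (a). ∎

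### S6 Proof of Theorem 4.4

*The inequality $\varepsilon_{\rm out}\le\varepsilon_\flat$.* In (2.1), choose $z=\Lambda Q_2\Lambda_{22}^{-1}Q_2^\top x$. Then $Q_2^\top(x-z)=0$, and
$$
x^\top(\Gamma:p\Lambda^{-1})x\le\|A(Q_1^\top-\Lambda_{12}\Lambda_{22}^{-1}Q_2^\top)x\|^2+p\,x^\top Q_2\Lambda_{22}^{-1}Q_2^\top x .
$$
Summing over the columns $x$ of $[Q_1\ Q_2]$ proves the claim.

*Part (a).* We apply the coupled argument of Wedin (1972) one column at a time. Let $h_j$ be the $j$th column of $UQ_2$. Let $\sqrt{\mu_j}\,g_j$ be the $j$th column of $FQ_2$, so that $g_j$ is a unit vector. Let $\xi_j$ be the $j$th column of $A\Lambda_{12}\Lambda_{22}^{-1}$. Since $P_\perp X=A(FQ_1)^\top+UQ_2(FQ_2)^\top$ and $A^\top UQ_2=0$,
$$
P_\perp Xg_j=\sqrt{\mu_j}(h_j+\xi_j),\qquad(P_\perp X)^\top h_j=\sqrt{\mu_j}\,g_j .
$$
With $\beta=\sqrt{1-c_0}$, Weyl's inequality gives
$$
s_{r-d+1}(P_\perp Y)\le\gamma\|\Lambda_{11}\|^{1/2}+\|Z\|\le\beta\sqrt{\mu_j}+\|Z\|.
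$$

Let $a_j,b_j\le1$ be the distances from $h_j$ and $g_j$ to the leading $(r-d)$-dimensional left and right singular subspaces of $P_\perp Y$. Projecting the two identities onto the complements of these subspaces gives
$$
a_j\le\beta b_j+\|\xi_j\|+\frac{2\|Z\|}{\sqrt{\mu_j}},\qquad b_j\le\beta a_j+\frac{2\|Z\|}{\sqrt{\mu_j}} .
$$
Thus $c_0a_j\le\|\xi_j\|+4\|Z\|/\sqrt{\mu_j}$. Now $\ell(\hat U_{\rm S},U)\le\gamma_{\mathrm F}^2+\sum_ja_j^2$ and $\sum_j\|\xi_j\|^2=\eta^2$. Apply (S.6) with $t=p$.

*Part (b).* Work on the event (4.1), where the argument for (a) also applies. By Lemma S.2 and Weyl's inequality, $s_j^2(\tilde Y)+\nu^2\asymp s_j^2(P_SX)+\nu^2$. We always have $s_j^2(P_SX)\le\lambda_j$, and (S.5) gives $s_j^2(P_SX)\ge\lambda_{j+k}/2$ for $j\le r-k$. Since $f$ is decreasing and at most $2$,
$$
\rho^2\lesssim\hat\varepsilon^2\lesssim\rho^2+k\lesssim\rho^2+\varepsilon_{\rm out}^2 .
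$$
Write $\ell_0=\ell(\hat U,U)$ and $\ell_1=\ell(\hat U_{\rm S},U)$. Then $\ell_1\lesssim\varepsilon_\flat^2$ by (a), and $\ell_0\le C_2(\varepsilon_{\rm out}^2+\hat\varepsilon^2)$ by Theorem 4.1, with $C_2=C_2(\phi)$. Fix $C_1\ge4C_2$.

If $\hat U^+=\hat U_{\rm S}$, its loss $\ell_1$ also satisfies $\ell_1\le2\ell_0+2C_1\hat\varepsilon^2\lesssim\varepsilon_{\rm out}^2+\rho^2$.

If $\hat U^+=\hat U$, its loss satisfies $\ell_0\lesssim\varepsilon_{\rm out}^2+\rho^2$. In this case
$$
4C_2\hat\varepsilon^2<2\ell_0+2\ell_1\le2C_2(\varepsilon_{\rm out}^2+\hat\varepsilon^2)+2\ell_1 .
$$
So $\hat\varepsilon^2\lesssim\varepsilon_{\rm out}^2+\ell_1$, and therefore $\ell_0\lesssim\varepsilon_{\rm out}^2+\ell_1\lesssim\varepsilon_\flat^2$. Both bounds hold in either case. ∎
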